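# The Value of Late Reads in Timely Memory Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a Reader that is notified of Bernoulli($p$) writes to a shared memory and pays $c$ for each read. The policy known to minimize average age plus read cost takes an update either at once or never. We determine how much can be gained by reading late. For every deadline $D$, a two-threshold policy is a cheapest causal policy among those with the least possible violation probability, $(1-p)^D$. For fixed $p$ and large $c$, with the deadline set at the known optimal threshold, this lowers the violation probability from order $c^{-1/2}$ to $e^{-\Theta(\sqrt c)}$. The added cost is of order $(\log c)^2/\sqrt c$, and we prove a lower bound with the same leading constant. Without late reads, the added cost is of order $c$. For the $k$th power of the age, with $p$ fixed and $k\to\infty$, the largest factor gained by late reads is $(1+o(1))k/(e\ln k)$ when reads are priced and $\Theta(k^{3/(2e)-1}e^{k/e})$ when the read rate is constrained.

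## I. Introduction

We consider a status updating system in which a Writer places time-stamped updates in a shared memory and a Reader copies them to a client. Checking a timestamp is free, but each read has a cost. For Bernoulli writes, Ramani, Seskar and Yates [1] found the policy that minimizes the average read cost plus the client's Age of Information [2]. Their Reader takes a new update if the client's age has reached a threshold, and it never returns to an update that it has passed over. The optimal policy therefore makes no use of the fact that a memory retains its contents.

This policy cannot be improved in average cost, but it has a weakness. Once the threshold has passed, the client keeps aging until the next write, even when the memory holds a much fresher update. We call a read of such a stored update a *late read*.

Our question is how much late reads can gain. We answer it for the probability that the age exceeds a deadline and for the higher moments of the age.

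### A. Related Work

The linear-age problem also arises as the decoupled subproblem of Whittle index scheduling. Hsu [3] and Hsu, Modiano and Duan [4] solved it without a buffer, and Jiang et al. [5] solved it with a one-packet buffer. The bufferless cost formula in [3], [4] agrees with the formula in [1]. The benefit of a buffer for several users is examined by simulation in [4], [5]. Saurav and Vaze [6] study age plus transmission cost in continuous time.

Nonlinear age penalties are treated in [7], [8] for sources that generate updates at will, where there is no stored update to return to. Closest to our deadline problem, de Sombre et al. [9] reduce the frequency of high ages under random arrivals by lowering a transmission threshold. Li, İnce and Uysal [10] control the tail of the age through preemption. We are not aware of earlier sharp bounds on the value of late reads under either of our criteria.

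Several of our tools are standard. Proposition 3(i) refines the counting argument behind age lower bounds such as that of [11]. Reading at the last possible moment is the greedy rule for interval covering. Section V uses the vanishing discount method [12].

### B. Contributions and Paper Outline

Section II describes the model, which is that of [1]. In Section III, we first give a necessary condition for a late read under any nondecreasing penalty of polynomial growth (Theorem 1). This yields an exactly optimal policy for meeting a deadline as often as possible (Theorem 2). We then derive the trade-off between cost and violation probability for fixed $p$, large $c$ and deadlines near $\sqrt{2c}$ (Theorem 3). We also find the growth rate of the largest gain for power penalties (Theorem 4). Section IV gives numerical values, and Section V establishes the optimality equation used in Section III.

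## II. System Model

### A. Writing and reading source updates

Time is slotted. Each slot $t\ge1$ begins with a fresh write with probability $p\in(0,1)$, independently of the past. The age in the memory is $x(t)=0$ in such a slot and $x(t)=x(t-1)+1$ otherwise. The Reader sees $x(t)$ and either reads ($a(t)=1$) at cost $c>0$ or idles ($a(t)=0$). The client's age evolves as
$$
y(t+1)=\begin{cases}x(t)+1,&a(t)=1,\\ y(t)+1,&a(t)=0.\end{cases}
$$
The initial state is $(x,y)=(0,1)$, so $x(t)\le y(t)$ always holds. We write
$$
q=1-p,\qquad \lambda=\ln(1/q),\qquad T=\sqrt{2c}.
$$

Policies are causal, and they may be randomized and history dependent. A read is *prompt* if $x(t)=0$ and *late* otherwise. A *prompt policy* makes no late reads. The superscript "pr" marks an optimum over prompt policies.

### B. Performance criteria

The *average* of a process $U(t)$ is $\limsup_n n^{-1}\sum_{t<n}\mathbb E[U(t)]$. The cost $g_\pi$ of a policy $\pi$ is the average of $y+ca$, and its read rate is the average of $a$. For an integer deadline $D\ge1$, its violation probability is the average of $\mathbf 1\{y>D\}$. We let $g(D,\epsilon)$ be the infimum of $g_\pi$ over policies whose violation probability is at most $\epsilon$.

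### C. Threshold and deadline policies

The threshold policy $\pi(Y)$ reads exactly when $x=0$ and $y\ge Y$. Its reads form a renewal process with mean spacing $L=Y-1+1/p$, and its stationary age satisfies
$$
\mathbb P(y>j)=\begin{cases}1-j/L,&0\le j\le Y,\\ q^{j-Y+1}/(pL),&j\ge Y-1.\end{cases}\tag{1}
$$
Summing (1) and adding $c/L$ gives the cost found in [1, Lemma 1]:
$$
g_0(Y)=\frac1L\Big[c+\frac{Y(Y-1)}2+\frac{Y-1}p+\frac1{p^2}\Big]
=\frac12+T+\frac{(T-L)^2+q/p^2}{2L}.\tag{2}
$$
By [1, Theorem 1], the least cost $g^*$ over all policies is attained by $\pi(Y_0^*)$, where
$$
Y_0^*=\Big\lceil\sqrt{2c+(1/p-1/2)^2}-(1/p-1/2)\Big\rceil .
$$
For fixed $p$ and $c\to\infty$, it follows that
$$
Y_0^*=T+O(1),\qquad g^*=\tfrac12+T+O(1/T).\tag{3}
$$

For $1\le Y\le D$, we define the *deadline policy* $\pi(Y,D)$. It reads exactly when
$$
x=0\ \text{ and }\ y\ge Y,\qquad\text{or}\qquad x<y=D .
$$

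## III. Characterization of Late Reads

Proofs not given in this section are in the Appendix.

### A. General Age Penalties

Let $f:\{1,2,\dots\}\to[0,\infty)$ be nondecreasing with at most polynomial growth, and let $\Delta f(j)=f(j+1)-f(j)$. Consider minimizing the average of $f(y)+ca$. On the states $0\le x\le y$, the optimality equation is
$$
\begin{aligned}
J(x,y)&=\min\{I(x,y),\ c+I(x,x)\},\\
I(x,y)&=f(y+1)-g_f+pJ(0,y+1)+qJ(x+1,y+1).
\end{aligned}\tag{4}
$$
Lemma 2 in Section V provides a solution in which $J\ge0$ is nondecreasing in both arguments and is bounded by a polynomial in $x$. It also shows that $g_f$ is the optimal value. This value is attained by the policy $\pi_f$ that reads exactly when
$$
A(x,y):=I(x,y)-I(x,x)-c>0 .
$$
We put $W(y)=J(0,y)$ and $h(y)=f(y)-g_f+pW(y)$.

The analysis in [1] relies on a concavity property of the value function for the linear penalty. In the states that follow a write, concavity holds even when $f$ is not concave.

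**Proposition 1** (Concavity). *For every such $f$, the difference $W(y+1)-W(y)$ is nonincreasing in $y$.*

**Theorem 1.** *Let $f\ge0$ be nondecreasing with at most polynomial growth. In states $(0,y)$, the optimal policy $\pi_f$ reads if and only if $y$ is at least a threshold, which may be infinite. Started from $(0,1)$, it makes a late read in state $(x,y)$ only if*
$$
\Delta f(y)>\Delta f(x).
$$
*In particular, a prompt policy is optimal whenever $f$ is concave.*

*Proof.* The threshold exists because $A(0,y)$ is nondecreasing. By (4), we have $I(x,y)=h(y+1)+qJ(x+1,y+1)$ and $J(x,y)-J(x,x)=c+\min\{A(x,y),0\}$. Hence
$$
A(x,y)=h(y+1)-h(x+1)-pc+q\min\{A(x+1,y+1),0\}.\tag{5}
$$

Suppose that a late read occurs in state $(x,y)$. Then $A(x,y)>0$, so $1\le x<y$. A read in the previous slot would have left $x=y$. The Reader therefore idled in state $(x-1,y-1)$, and $A(x-1,y-1)\le0$. Applying (5) at both states gives
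$$
h(y)-h(x)\le pc<h(y+1)-h(x+1).
$$
Thus $\Delta h(y)>\Delta h(x)$. Since $\Delta W(y)\le\Delta W(x)$ by Proposition 1, we obtain $\Delta f(y)>\Delta f(x)$. ∎

### B. Cost of Meeting a Deadline

We first record the performance of the deadline policy.

**Proposition 2.** *Let $w=D-Y+1$ and $L=Y-1+1/p$. Under $\pi(Y,D)$, averages equal stationary expectations. The stationary age and the read rate $r$ satisfy:*

(i) $\mathbb P(y>j)=q^j$ for $j\ge D$, and $\mathbb P(y=j)\le r$ for all $j$;

(ii) $1/r\ge L-q^w(w+2/p)$;

(iii) $g_{\pi(Y,D)}\le rL\,g_0(Y)$.

Now take an arbitrary policy. By a diagonal argument, there is a sequence of horizons along which the expected time averages of $a$, of $a\mathbf 1\{x\ge1\}$ and of every $\mathbf 1\{y>j\}$ converge. Call the limits $r$, $\nu$ and $S(j)$, so that $\nu$ is the rate of late reads. By Fatou's lemma, for $k\ge1$ and $c\ge0$, the average of $y^k+ca$ is at least
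$$
cr+\sum_{j\ge0}\big((j+1)^k-j^k\big)S(j).\tag{6}
$$

**Proposition 3.** *For every policy, $S(0)=1$, and for $j\ge1$:*

(i) $S(j)\ge1+\nu-rj$;

(ii) $S(j)\ge q^j$;

(iii) $S(j)\ge qS(j-1)-\nu$.

By (ii), no policy has violation probability below $q^D$. Every deadline policy attains this floor, and one of them does so at the least possible cost.

**Theorem 2.** *For all $p\in(0,1)$, $c>0$ and $D\ge1$,*
$$
g(D,q^D)=\min_{1\le Y\le D}g_{\pi(Y,D)},\qquad g^{\rm pr}(D,q^D)=cp+1/p .
$$

*Proof.* Take $f(y)=y+c\,\mathbf 1\{y>D\}$. By Theorem 1, $\pi_f$ reads late only when $x<y=D$. Whenever $x<D\le y$, monotonicity of $J$ gives
$$
A(x,y)\ge f(y+1)-f(x+1)-c=y-x>0 .
$$
Hence $\pi_f$ acts as $\pi(Y,D)$ for some $Y\le D$. Any policy $\pi$ with violation probability at most $q^D$ then satisfies
$$
g_\pi+cq^D\ge g_f=g_{\pi(Y,D)}+cq^D .
$$

For a feasible prompt policy, Proposition 3 with $\nu=0$ gives $q^D\ge S(D)\ge q^{D-1}(1-r)$, so $r\ge p$. By (6) and Proposition 3(ii), its cost is at least $cp+1/p$. The policy $\pi(1)$ is feasible and has this cost. ∎

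To obtain a lower bound for other values of $\epsilon$, we separate two sources of excess cost: reading late and reading at the wrong rate.

**Lemma 1.** *Every policy of finite cost has $r>0$. With $\delta=T-(1+\nu)/r$, it satisfies*
$$
g_\pi\ge\tfrac12+T+(T-\tfrac12)\nu+\tfrac12 r\delta^2.\tag{7}
$$

*Proof.* If $r=0$, then $S\equiv1$ and the cost is infinite. Otherwise, Proposition 3(i) and the trapezoid inequality for a convex function give
$$
\sum_{j\ge0}S(j)\ge\sum_{j\ge0}(1+\nu-rj)^+-\nu\ge\frac{(1+\nu)^2}{2r}+\frac{1-\nu}2 .
$$
Add $cr=rT^2/2$, use (6), and complete the square. ∎

**Theorem 3.** *Fix $p\in(0,1)$ and $K\ge1$. Let $c\to\infty$, and put*
$$
\ell=\frac{\ln T}{\lambda},\qquad m=\frac1\lambda\ln\frac1{\epsilon T}.
$$
*Uniformly over $|D-T|\le K\ell$ and $q^D\le\epsilon\le1/T$,*
$$
g(D,\epsilon)=g^*+\frac{\big([T-D+\min\{m,\ell\}]^+\big)^2}{2T}+O\Big(\frac{\ell\ln\ell}{T}\Big).\tag{8}
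$$
*If also $m\le K\ell$, then*
$$
g^{\rm pr}(D,\epsilon)=g^*+\frac{\big([T-D+m]^+\big)^2}{2T}+O\Big(\frac{\ell}{T}\Big).\tag{9}
$$

*Proof.* All implied constants depend only on $p$ and $K$.

*Upper bounds.* Suppose that $0\le u\le K\ell$ and $Y=\min\{T,D-u\}+O(1)$. Then (2) and (3) give
$$
g_0(Y)=g^*+\frac{([T-D+u]^+)^2}{2T}+O(\ell/T).\tag{10}
$$

If $m\le K\ell$, fix an integer $b$ with $q^b\le p/2$, and use $\pi(Y)$ with $Y=\min\{\lceil T\rceil,D-\lceil m\rceil-b\}$. For large $c$ we have $L\ge T/2$. By (1), the violation probability is at most
$$
\frac{q^{m+b}}{pL}=\frac{\epsilon Tq^b}{pL}\le\epsilon .
$$
With (10), this proves the upper bound in (9), and the one in (8) when $m\le\ell$.

If $m>\ell$, use $\pi(Y,D)$ with $Y=\min\{\lceil T\rceil,D-\lceil\ell\rceil\}$. Its violation probability is $q^D\le\epsilon$. Here $w\ge\ell$ and $w=O(\ell)$, so Proposition 2(ii) gives $1/r\ge L-O(\ell/T)$. Since $g_0(Y)/L=O(1)$, Proposition 2(iii) bounds the cost by $g_0(Y)+O(\ell/T)$. Now apply (10) with $u=\ell$.

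*Lower bounds.* By the upper bounds, it suffices to consider feasible policies with $g_\pi\le\frac12+T+O(\ell^2/T)$. For these, (7) forces $\nu=O(\ell^2/T^2)$. Let
$$
i=\big\lfloor\min\{m,\ \ell-(2/\lambda)\ln\ell\}\big\rfloor ,
$$
which is nonnegative for large $c$. Then $q^{-i}\epsilon\le1/T$ and $q^{-i}\le T/\ell^2$. Applying Proposition 3(iii) $i$ times yields
$$
S(D-i)\le q^{-i}(\epsilon+\nu/p)=O(1/T).
$$
Proposition 3(i) now gives $r(D-i)\ge1+\nu-O(1/T)$. Therefore $(1+\nu)/r\le D-i+O(1)$, that is,
$$
\delta\ge T-D+i-O(1).
$$
If $\delta\ge0$, then $r\ge1/T$. Hence (7) implies in all cases that
$$
g_\pi\ge\tfrac12+T+\frac{(\delta^+)^2}{2T}.
$$
Since $i=\min\{m,\ell\}-O(\ln\ell)$, this and (3) prove the lower bound in (8). For prompt policies $\nu=0$, and the same argument with $i=\lfloor m\rfloor$ proves (9). ∎

To interpret the theorem, set $D=Y_0^*$. The policy of [1] then misses the deadline with probability asymptotic to $q/(pT)$. For a fixed $\beta>0$, reducing this probability to $T^{-1-\beta}$ adds
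$$
\big(\min\{\beta,1\}^2+o(1)\big)\frac{\ell^2}{2T}
$$
to the optimal cost, whereas the coefficient for prompt policies is $\beta^2$. Late reads thus bring no first-order saving until the target reaches $T^{-2}=1/(2c)$. Beyond that point, they provide all further reliability, down to the floor $q^D$, at no further first-order cost. By Theorem 2, a prompt policy that reaches the floor must pay as much as one that reads every write.

### C. Power Penalties

For real $k\ge1$, let $F_k(\rho)$ be the infimum of the average of $y^k$ over policies with read rate at most $\rho$. Let $C_k(c)$ be the infimum of the average of $y^k+ca$. The result of [1] says that $C_1^{\rm pr}(c)=C_1(c)$. The next theorem shows how far this equality can fail as $k$ grows.

**Theorem 4.** *Let $\gamma=\frac{3}{2e}-1$.*

(i) *For all $p\in(0,1)$, $\rho>0$ and $k\ge1$,*
$$F_k^{\rm pr}(\rho)\le5\,k^{\gamma}e^{k/e}\,F_k(\rho).$$

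(ii) *For each $p\in(0,1)$ there is $\kappa_p>0$ such that, for all $k\ge1$,*
$$\sup_{\rho>0}\frac{F_k^{\rm pr}(\rho)}{F_k(\rho)}\ge\kappa_p\,k^{\gamma}e^{k/e}.$$

(iii) *For fixed $p\in(0,1)$ and $k\to\infty$,*
$$\sup_{c>0}\frac{C_k^{\rm pr}(c)}{C_k(c)}=(1+o(1))\frac{k}{e\ln k}.$$

Taking $k$th roots in (i) and (ii), the largest gain in the $k$-norm of the age under a read budget tends to $e^{1/e}\approx1.445$, for every fixed $p$. The examples for (ii) and (iii) both use the policy $\pi(D,D)$.

## IV. Numerical Evaluation

The table takes $c=80$, a value used in [1], and $D=14$. Its entries are computed from (1), (2), Proposition 2 and Theorem 2. The costs listed for $\pi(Y,D)$ are upper bounds.

| $p$ | $Y_0^*$ | $g^*$ | Violation under $\pi(Y_0^*)$ | Floor $q^D$ | $Y$ | Cost of $\pi(Y,D)$ | $g^{\rm pr}(D,q^D)$ |
|---|---|---|---|---|---|---|---|
| 0.3 | 11 | 13.46 | $6.0\times10^{-2}$ | $6.8\times10^{-3}$ | 8 | $\le15.48$ | 27.33 |
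| 0.5 | 12 | 13.23 | $1.9\times10^{-2}$ | $6.1\times10^{-5}$ | 10 | $\le13.72$ | 42.00 |
| 0.8 | 12 | 13.17 | $8.2\times10^{-4}$ | $1.6\times10^{-10}$ | 12 | $\le13.22$ | 65.25 |

The effect is already large at this moderate read cost. For $p=0.8$, late reads divide the violation probability by about $5\times10^6$ and raise the cost by less than $0.4\%$. A prompt policy with the same reliability costs almost five times as much.

## V. Existence of a Stationary Optimal Policy

It remains to justify the use of (4).

**Lemma 2.** *Let $f\ge0$ be nondecreasing with at most polynomial growth. Then (4) has a solution $(g_f,J)$ in which $J$ is nondecreasing in both arguments and*
$$
0\le J(x,y)\le B(x):=2c+\sum_{i\ge0}q^if(x+1+i).
$$
*The least average of $f(y)+ca$ is $g_f$, and $\pi_f$ attains it.*

*Proof.* For $\alpha\in(0,1)$, let $J_\alpha(x,y)$ be the least expected value of
$$\sum_{t\ge0}\alpha^t\big[ca(t)+f(y(t+1))\big]$$
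from the state $(x,y)$, where $0\le x\le y$. This value is finite. It satisfies the discounted form of (4), in which $g_f$ is omitted and the two continuation terms in $I$ are multiplied by $\alpha$. Value iteration from zero shows that $J_\alpha$ is nondecreasing in both arguments.

The discounted equation gives $J_\alpha(0,y)\le c+J_\alpha(0,0)$. Reading at once and then idling until the next write therefore shows that
$$
0\le J_\alpha(x,y)-J_\alpha(0,0)\le B(x).
$$
The equation at $(0,0)$ then shows that $(1-\alpha)J_\alpha(0,0)$ is bounded. Along a suitable sequence $\alpha\to1$, this quantity converges to some $g_f$, and the differences converge pointwise to some $J$. The limits satisfy (4).

Under any policy, (4) implies
$$
\mathbb E\big[ca(t)+f(y(t+1))\big]\ge g_f+\mathbb E J(x(t),y(t))-\mathbb E J(x(t+1),y(t+1)),
$$
with equality under $\pi_f$. Since $\mathbb P(x(t)\ge j)\le q^j$, the expectation $\mathbb E B(x(t))$ is bounded in $t$. Summing over $t$ and dividing by the horizon completes the proof. ∎

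## VI. Conclusion

With Bernoulli writes and priced reads, an update need never be read late when the age penalty is concave. For deadlines and higher moments, late reads are valuable, and we have bounded their value from both sides. For fixed $p$ and large $c$, a threshold lower by about $\ell$ slots, together with a late read at the deadline $Y_0^*$, removes every avoidable violation at a vanishing added cost. No causal policy does this with a smaller leading term.

Theorem 3 covers deadlines within $O(\log c)$ of $\sqrt{2c}$. The corresponding expansion for much shorter deadlines remains open, as does the best constant in Theorem 4(ii).

## Appendix

### Proof of Proposition 1

Both $W$ and $h$ are nondecreasing. Because $q^nB(x+n)\to0$, we may unroll (4) along a run of slots without writes. This gives $I(x,x)=\sum_{i\ge1}q^{i-1}h(x+i)$ and
$$
W(y)=\min_{d\in\{0,1,\dots,\infty\}}Q(y,d),
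$$
where
$$
Q(y,d)=\sum_{i=1}^dq^{i-1}h(y+i)+q^dc+\sum_{i>d}q^{i-1}h(i).
$$
Here $d$ is the delay after which the Reader reads if no new write has appeared. The minimum is attained by following the minimizing actions in (4).

Let $R(d)=\sum_{i>d}q^i\Delta h(i)$. This is nonincreasing in $d$, with $R(\infty)=0$. Shifting the summation index shows that, for $y\ge1$,
$$
Q(y-1,d+1)=h(y)+qQ(y,d)+R(d).\tag{11}
$$
We also have $h(y)+qW(y)=f(y)-g_f+W(y)$.

Fix $y\ge1$, and let $d$ attain $W(y)$. If $d=0$, then $W(y+1)\le Q(y+1,0)=W(y)$. Together with $W(y-1)\le W(y)$, this proves concavity at $y$.

If $1\le d\le\infty$, two applications of (11) give
$$
\begin{aligned}
W(y-1)&\le Q(y-1,d+1)=f(y)-g_f+W(y)+R(d),\\
W(y)&=Q(y,d)\ge f(y+1)-g_f+W(y+1)+R(d-1).
\end{aligned}
$$
Consequently,
$$
\begin{aligned}
W(y)-W(y-1)&\ge g_f-f(y)-R(d)\\
&\ge g_f-f(y+1)-R(d-1)\\
&\ge W(y+1)-W(y).
\end{aligned}
$$
∎

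### Proof of Proposition 2

The system regenerates after each prompt read, and any $Y$ consecutive slots with writes contain a prompt read. Cycle lengths thus have geometric tails, and averages equal stationary expectations.

(i) We show by induction that $y(t+1)>D$ implies $y(t+1)=x(t)+1$. This is immediate if the Reader reads in slot $t$. Suppose that it idles with $y(t)\ge D$, so that $x(t)\ne0$.

- If $y(t)=D$, idling means that $x(t)=D$.
- If $y(t)>D$, the induction hypothesis gives $y(t)=x(t-1)+1=x(t)$.

In both cases $y(t+1)=x(t)+1$. Since $y(t+1)\ge x(t)+1$ always, we get $\mathbb P(y>j)=\mathbb P(x\ge j)=q^j$ for $j\ge D$. Each read leads to at most one slot with $y=j$ before the next read takes effect, so $\mathbb P(y=j)\le r$.

(ii) For $j\ge1$, let $\nu_j$ be the rate of reads made with $x\ge j$. Consider a late read in slot $t$ with $x(t)=x$. The write in slot $t-x$ is newer than the client's update. The client's update was therefore read before that slot and has been held ever since. This has two consequences.

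First, $y(t-x)=D-x$, and the write in slot $t-x$ was passed over. Hence $D-x<Y$, that is, $x\ge w$.

Second, if $x\ge j$, then $y(t-j)=D-j$ and the next $j$ slots have no write. These two events are independent, so $\nu_j\le rq^j$ by (i).

Combining the two facts gives $\nu_j\le rq^{\max\{j,w\}}$.

No read occurs while $y<Y$. For $1\le j<Y$, every update read with $x<j$ therefore reaches age $j$ at the client, and $\mathbb P(y=j)=r-\nu_j$. The rate of prompt reads is $r-\nu_1=p\,\mathbb P(y\ge Y)$. Since the probabilities sum to one,
$$
rL=1+\frac{\nu_1}p+\sum_{j=1}^{Y-1}\nu_j\le1+rq^w\Big(\frac1p+w+\frac qp\Big).
$$
This implies (ii).

(iii) We have just seen that $\mathbb P(y>Y-1)\le r/p$. For $j\ge Y-1$, the event $y(t+1)>j+1$ requires both $y(t)>j$ and the absence of a write in slot $t$. Thus
$$
\mathbb P(y>j)\le q^{j-Y+1}r/p,\qquad j\ge Y-1 .
$$
For $0\le j<Y-1$, part (i) gives $\mathbb P(y>j)\le r/p+r(Y-1-j)$. Summing over $j$ and adding $cr$ gives $r$ times the bracket in (2), which is $rL\,g_0(Y)$. ∎

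### Proof of Proposition 3

(i) Assign each slot with $y(t)\le j$ to the latest read before it. At most $j$ such slots have no earlier read. A prompt read receives at most $j$ slots, and a late read receives at most $j-1$. Taking expectations and limits gives $1-S(j)\le rj-\nu$.

(ii) Since $y(t)\ge x(t-1)+1$, we have $\mathbb P(y(t)>j)\ge q^j$ for $t>j$.

(iii) By causality, $y(t)$ is independent of whether slot $t\ge1$ has a write. If $y(t)>j-1$ and slot $t$ has no write, then either the Reader reads late or $y(t+1)>j$. Hence
$$
q\,\mathbb P(y(t)>j-1)\le\mathbb P(y(t+1)>j)+\mathbb P(a(t)=1,\ x(t)\ge1).
$$
Averaging over $t$ proves the claim. ∎

### Proof of Theorem 4

Let $Z$ be exponential with mean one, and let $G=1+\lfloor Z/\lambda\rfloor$, so that $\mathbb P(G>j)=q^j$. Write $M_k=\mathbb E[G^k]$. For $\theta\ge0$,
$$
\mathbb E[(\theta+Z)^k]=e^\theta\int_\theta^\infty u^ke^{-u}\,du\le e^\theta\,\Gamma(k+1).\tag{12}
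$$
Since $Z\le\lambda G\le\lambda+Z$, it follows that
$$
\lambda^{-k}\Gamma(k+1)\le M_k\le q^{-1}\lambda^{-k}\Gamma(k+1).\tag{13}
$$
By (6) and Proposition 3(ii), the average of $y^k$ is at least $M_k$ under every policy. We use Stirling's bounds
$$
\sqrt k\,(k/e)^k\le\Gamma(k+1)\le e\sqrt k\,(k/e)^k,\qquad k\ge1 .
$$

Put $\theta_k=(k/e)\,k^{3/(2k)}$. Apply $1+z\le e^z\le1+z+z^2$ at $z=3\ln k/(2k)\in[0,1]$, and use $(\ln k)^2/k\le4/e^2$. This gives
$$
0\le\theta_k-\frac ke-\frac3{2e}\ln k\le\frac9{e^3}.\tag{14}
$$

**Part (i).** If $\rho\ge p$, then $\pi(1)$ is feasible and attains $M_k$. Otherwise, choose the integer $n\ge1$ with $n+q/p<1/\rho\le n+1/p$. Randomize once between $\pi(n)$ and $\pi(n+1)$ so that the read rate is $\rho$.

By (1), the resulting age has mass $\rho$ at each of $1,\dots,n$. With the remaining probability $s=1-\rho n$, it is distributed as $n+G$. Let $H$ be its $k$th moment, and put $\theta=\lambda(n+1)$. We bound $H/F_k(\rho)$ in two ways.

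First, the choice of $n$ gives $s\le1/(1+pn)$. By Proposition 3(iii), the ratio $\mathbb P(y>j)/q^j$ is nondecreasing in $j$, and it equals $sq^{-n}$ for $j\ge n$. Therefore
$$
\frac{H}{F_k(\rho)}\le\frac H{M_k}\le\frac{e^{\lambda n}}{1+pn}\le\frac{e^\theta}{1+\theta}.
$$
The last step uses $e^\lambda(1+pn)=e^\lambda+n(e^\lambda-1)\ge1+\theta$.

Second, (6) and Proposition 3(i) give $F_k(\rho)\ge\rho\sum_{j=1}^nj^k+s(n+1)^k$. Therefore
$$
\frac H{F_k(\rho)}\le\frac{\mathbb E[(n+G)^k]}{(n+1)^k}\le\mathbb E[(1+Z/\theta)^k].
$$

The first bound increases with $\theta$, and the second decreases. At $\theta=\theta_k$, both are at most $e^{\theta_k+1}/k$: the first because $\theta_k\ge k/e$, and the second by (12) and Stirling's bound. For every $\theta$, the smaller bound is thus at most $e^{\theta_k+1}/k$. By (14), this is at most
$$
e^{1+9/e^3}k^\gamma e^{k/e}<5k^\gamma e^{k/e}.
$$

**Part (ii).** The ratio is always at least one, so it suffices to treat large $k$.

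Consider a prompt policy with $r\le\rho\le1$, where $\lambda/\rho\le k/2$. Let $i=\lfloor1/\rho\rfloor-1$. Proposition 3 gives $S(i)\ge\rho$, and hence $S(j)\ge\rho\,\mathbb P(i+G>j)$ for all $j$. By Chebyshev's inequality, the integral in (12) is at least $\Gamma(k+1)/2$ when $\theta\le k/2$ and $k$ is large. Using (6), (12) and (13), the average of $y^k$ is therefore at least
$$
\rho\lambda^{-k}\,\mathbb E[(\lambda i+Z)^k]\ge\tfrac12q^3\rho\,e^{\lambda/\rho}M_k.\tag{15}
$$

Now take $D=\lfloor\theta_k/\lambda\rfloor-1$ and $\rho_k=1/(D-2/p)$. By Proposition 2(ii), the read rate of $\pi(D,D)$ is at most $\rho_k$. Stirling's bound and (13) give $(D+1)^k\le(\theta_k/\lambda)^k\le kM_k$. By Proposition 2(i), the $k$th moment under $\pi(D,D)$ is then at most
$$
\rho_k\frac{(D+1)^{k+1}}{k+1}+M_k\le3M_k\tag{16}
$$
for large $k$. For fixed $p$, we have $\lambda/\rho_k=\theta_k-O(1)$ and $\rho_k\sim e\lambda/k$. Dividing (15) at $\rho=\rho_k$ by (16), and using (14), proves (ii).

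**Part (iii).** Fix $\xi>0$, and let $k$ be large in terms of $p$ and $\xi$.

For the lower bound, take $c=M_k\,k\ln k$. By (16),
$$
C_k(c)\le c\rho_k+3M_k=(1+o(1))\,e\lambda c/k .
$$
Put $\rho=\lambda/((1+\xi)\ln k)$. A prompt policy with $r\ge\rho$ costs at least $c\rho$. By (15), one with $r<\rho$ costs at least $\frac12q^3\rho\,k^{1+\xi}M_k\ge c\rho$. The ratio is thus at least
$$
(1-o(1))\frac{k}{(1+\xi)\,e\ln k}.
$$

For the upper bound, take any $c$ and any policy of finite cost. By (6) and Proposition 3, its cost is at least
$$
cr+\max\Big\{M_k,\ \frac{r^{-k}}{k+1}\Big\},\tag{17}
$$
where the second entry equals $\int_0^\infty ku^{k-1}(1-ru)^+\,du$.

Let $\Lambda=(1+2\xi)k/(e\ln k)$, and use $\pi(Y)$ with $Y=\lceil1/(\Lambda r)\rceil$. Its read rate is at most $\Lambda r$. By (1), its $k$th moment is at most $\mathbb E[(Y-1+G)^k]$. There are two cases.

Suppose that $\lambda/r\le(1+\xi)k/e$. The variable $Y-1+G$ has the law of $G$ conditioned on $G>Y-1$. Hence
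$$
\mathbb E[(Y-1+G)^k]\le e^{\lambda(Y-1)}M_k\le k^{(1+\xi)/(1+2\xi)}M_k\le\Lambda M_k .
$$

Suppose instead that $\lambda/r>(1+\xi)k/e$. By (13), $M_k^{1/k}\sim k/(e\lambda)$. Minkowski's inequality gives
$$
\mathbb E[(Y-1+G)^k]^{1/k}\le\frac1r\Big(\frac1\Lambda+\frac{1+o(1)}{1+\xi}\Big)\le\frac{(k+1)^{-1/k}}r ,
$$
where the $o(1)$ term does not depend on $r$ or $c$.

In both cases, $\pi(Y)$ costs at most $\Lambda$ times (17). Thus $C_k^{\rm pr}(c)\le\Lambda\,C_k(c)$ for every $c$. Letting $\xi\to0$ completes the proof. ∎
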